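# One Trial Can Simulate Many: Polynomial-Time Resets for Unknown Conservative Systems of Bounded Bracket Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a conservation law, used as side information, lets a controller manufacture resets within a single trial. The dynamics are smooth, nonparametric, possibly underactuated, and unknown, including the effect of the inputs. The side information is that the drift preserves a density, as in Liouville's theorem, together with a function describing how that density varies along the input directions. We assume that Lie brackets of a fixed depth span the state space and that the density satisfies a Poincaré inequality. From every initial state of bounded energy, a randomized controller then brings the system, with high probability, close to a fresh sample from the density. Its time and sample count are polynomial in the state dimension, the inverse accuracy, and the constants in the assumptions. It tolerates adversarial disturbances and measurement errors of inverse-polynomial size. Thus one trial can simulate episodic learning with restarts from this density. We also prove that merely leaving half of the state space can take time exponential in the dimension if one removes the conservation law, the randomization, the measurements, or the bound on the bracket depth.

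## 1. Introduction

Episodic learning methods rely on being able to restart the system. Restarts supply independent data and rescue the learner from poor regions of the state space. A damaged aircraft or a vehicle adrift in a current has no such option, and everything it learns must come from one trajectory.

Djeumou and Topcu (2022) propose that physical side information can compensate for this handicap. In their experiments, a one-trial controller competes with reinforcement learning trained over many episodes. Their guarantee is expressed through the widths of data-driven reachable sets, and it does not bound the length of the trial needed for a task. This leaves a basic question: *can a law of physics make one trial as informative as many, at a cost that is not exponential in the dimension?*

We show that conservation of phase-space volume can. We construct a procedure, `Reset`, that drives an unknown system from its current state to an approximate fresh sample from the conserved density. For a fixed depth of Lie brackets, its cost is polynomial in the dimension, the inverse accuracy, and given bounds on smoothness, accessibility, the Poincaré constant, and the initial energy. It requires no full actuation, stabilizing controller, parametric model, or ergodicity of the drift.

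The procedure never learns a global model. It uses a short probe to measure one number per input: the rate at which that input compresses volume at the current state. It cancels the compression with a single auxiliary variable held in memory. It then switches among the corrected motions at random times. The resulting Markov chain has the conserved density as its equilibrium, and we prove that it mixes in polynomial time.

We complement this result with exponential lower bounds. The conservation law cannot be dropped, even for fully actuated systems that are quickly controllable when known. With the law in force, controllers that ignore the data fail, and so do deterministic controllers. The latter include deterministic planning with reachable-set over-approximations.

Our smoothness assumption is stronger than the Lipschitz assumption of Djeumou and Topcu. Friction is allowed only as a small disturbance, and contacts are excluded. The polynomial exponents are large, and we make no claim about the running cost during a reset.

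**Related Work.** One-trial methods use local probing (Ornik et al., 2017) or data-driven differential inclusions (Djeumou and Topcu, 2022; Mesbah and Verginis, 2026) to obtain short-horizon performance or safety. Regret bounds for general Lipschitz classes require a number of samples exponential in the dimension (Yang et al., 2019; Muehlebach et al., 2025). Nonepisodic guarantees with better rates restrict the complexity of the model class and assume stability or excitation (Sukhija et al., 2024; Muehlebach et al., 2025). For linear systems, Tsiamis et al. (2022) show that the controllability index governs whether learning is polynomial. Bracket depth plays that role here. Kakade and Langford (2002) show the value of well-spread restarts, and Even-Dar et al. (2005) use random actions as approximate resets in finite models.

Controllability of known conservative systems goes back to Lobry (1974); see also Burago et al. (2016). Hairer (2005) proves it through a random process with an explicit invariant measure, which is the closest precedent for our approach. Ouyang et al. (2026) use Hamiltonian structure and ergodicity to reach targets from demonstrations. Shirikyan (2018), Bedrossian and Liss (2021), and Agazzi et al. (2023) prove ergodicity or mixing under bracket conditions in a fixed dimension. Bounds that track the dimension exist for special structures, including Langevin dynamics with every momentum forced (Cao et al., 2023) and weakly anharmonic chains (Menegaki, 2020). We know of no earlier polynomial bound for general nonlinear systems of fixed bracket depth whose drift and actuation are both unknown.

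Several tools are borrowed. The auxiliary variable is a thermostat in the sense of Hoover (1985) and Kusnezov et al. (1990). The probe is a quantitative relative of the universal controls of Sontag (1992), built by the determinant argument used for linear bandits (Abbasi-Yadkori et al., 2011). The integration by parts is a finite-dimensional form of Bismut's (1981). Combining a smoothing estimate with a functional inequality is also a known route to mixing; see Monmarché (2024).

## 2. Background

**Notation.** The state space $\mathcal X$ is a product of $n$ factors, each a line or a circle of length at least one. It carries the flat distance $|x-x'|$, and $\mathbb T=\mathbb R/\mathbb Z$. A vector field acts on functions by $F\varphi=\nabla\varphi\cdot F$, and $[F,G]=FG-GF$. Coordinate fields are written $\partial_i$. For a word $I=(a_1,\dots,a_l)$ of length $|I|=l$, put
$$F_I=F_{a_1}\cdots F_{a_l},\qquad F_{[I]}=[F_{a_1},[F_{a_2},\dots,F_{a_l}]].$$

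**Invariant Densities.** For a positive density $\mu$, let $\operatorname{div}_\mu F=\mu^{-1}\operatorname{div}(\mu F)$. If this vanishes, the flow of $F$ preserves $\mu$. A probability density has *Poincaré constant* at most $B$ if
$$\operatorname{Var}_\mu\varphi\le B\int|\nabla\varphi|^2d\mu$$
for all bounded Lipschitz $\varphi$. The constant of a product is at most the largest constant of its factors. Multiplying a density by $e^{-U}$ and normalizing increases the constant by a factor of at most $e^{\sup U-\inf U}$ (Bakry et al., 2014).

**Short-Time Expansions.** Let $\mathbb A_N$ be the algebra of polynomials in noncommuting letters $\mathsf e_i$, with words longer than $N$ set to zero. The words $\mathsf e_I$, including the empty word, form a basis. To a sequence $(i_1,\dots,i_J)$ we associate
$$S^j=\exp(\mathsf e_{i_1}/J)\cdots\exp(\mathsf e_{i_j}/J)=\sum_{|I|\le N}S^j_I\mathsf e_I,\qquad 0\le j\le J.$$
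Follow $F_{i_1},\dots,F_{i_J}$ in turn, each for time $\tau/J$, and let $\Phi_j$ be the flow map after $j$ pieces. The Chen–Fliess expansion (Fliess, 1981) and its analogue for vector fields read
$$\varphi(\Phi_jx)=\sum_{|I|\le N}\tau^{|I|}S^j_I\,F_I\varphi(x)+\text{remainder},\tag{1}$$
$$D\Phi_j(x)^{-1}F_i(\Phi_jx)=\sum_{|I|\le N}\tau^{|I|}S^j_I\,F_{[Ii]}(x)+\text{remainder}.\tag{2}$$
Both follow by applying the fundamental theorem of calculus $N+1$ times. The remainders are at most $\tau^{N+1}$ times the supremum, along the trajectory and over $|I|=N+1$, of $|F_I\varphi|$ and $\|D\Phi^{-1}\|\,|F_{[Ii]}|$, respectively.

## 3. Problem Formulation

We consider the unknown system
$$\dot x=F(x,u)+d(t),\qquad |d(t)|\le\eta.\tag{3}$$
Every $\Delta t$ units of time, the controller receives a measurement $\tilde x$ with $|\tilde x-x|\le\eta$. It then holds one of $m\ge2$ input values $u^1,\dots,u^m$ until the next sample. The disturbance and the measurement errors may depend on the whole past, but not on future random draws. The dependence of $F$ on $u$ is arbitrary and in particular may be polynomial.

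Given known weights $\lambda_i>0$ with sum one, define
$$F_i=F(\cdot,u^i),\qquad f=\sum_i\lambda_iF_i,\qquad g_i=F_i-f.$$
For a control-affine system with symmetric input values and equal weights, $f$ is the usual drift.

**Side information 1 (Conservation law).** *There is a probability density $\mu=e^{-V}/Z$, with $V\ge0$, such that $\operatorname{div}_\mu f=0$. The controller knows a function $W$ with $g_iW=g_iV$ for every $i$.*

We call $V$ the energy. For an incompressible drift on a torus, $V=W=0$. For a mechanical system, $W$ is a multiple of the kinetic energy, so the potential can remain unknown (Section 7).

The controller also knows an integer $k\ge1$, the *bracket depth*, and a number $B\ge\max\{n,m,1/\min_i\lambda_i\}$ for which the following assumptions hold. Write $b(x)=B(1+V(x))^k$.

**Assumption 1 (Regularity).** *The functions $V,W$ and the components of the $F_i$ are smooth. They and their partial derivatives up to order $2k+2$ are bounded in absolute value by $b(x)$. Moreover, $|x|\le B(1+V(x))$.*

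**Assumption 2 (Accessibility).** *For every $x$,*
$$\Gamma(x):=\sum_{1\le|I|\le k}F_{[I]}(x)F_{[I]}(x)^\top\succeq b(x)^{-1}\mathbb I.$$

**Assumption 3 (No bottleneck).** *The density $\mu$ has Poincaré constant at most $B$.*

Assumption 3 concerns the density alone. It always holds for the uniform density on $\mathbb T^n$.

**Problem 1.** *Given $\beta\in(0,1/2]$, steer (3) from any state with $V\le B$ so that, with probability at least $1-\beta$, the final state is within $\beta$ of a random variable with law $\mu$.*

**Conventions.** Put $Q=B\log(2/\beta)$. The symbol $\mathrm{poly}$ denotes $Q^C$, where $C$ depends only on $k$ and may change between occurrences. In Lemmas 2–6 and their proofs, $O(\cdot)$ hides a factor $\mathrm{poly}$. Enlarging $B$ preserves the assumptions, so we take $B$ larger than a suitable constant depending on $k$. Finally, let
$$\mathcal D_r=\{x:V(x)<Q^2+r\},\qquad r=0,\dots,4.$$
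On $\mathcal D_4$ we have $b\le\mathrm{poly}$.

## 4. Measuring Compression Along the Trial

The drift preserves $\mu$, but the inputs need not. We measure the defect by
$$c_i(x)=\operatorname{div}_\mu g_i(x).$$
This involves derivatives in all $n$ directions, most of which may be unactuated. We first construct an input sequence that reveals the necessary derivatives for every system at once.

**Lemma 1 (Universal probe).** *For $m\ge2$ letters and $N\ge1$, there are a sequence $(i_1,\dots,i_J)$ and weights $\omega_{I,j}$ such that*
$$\sum_{j=0}^J\omega_{I,j}S^j=\mathsf e_I\quad\text{in }\mathbb A_N,\qquad |I|\le N.$$
*The length $J$, the magnitudes of the weights, and the number of operations needed to compute them are at most $m^{C(N)}$.*

**Lemma 2 (Local estimation).** *Let $\Delta t\le1/\mathrm{poly}$ and $\eta\le\Delta t^{k+2}$. Starting from $x\in\mathcal D_3$, apply the probe with $N=k+1$, holding each input for one sampling period. From the $J+1$ measurements one can compute, in $\mathrm{poly}$ operations, estimates $\hat c_i=c_i(x)+O(\Delta t)$ for all $i$.*

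All proofs are in the supplementary material. The probe need not return to its starting point, and it uses no measurements of $\dot x$.

## 5. Resets via a Conservative Extension

**Cancelling the compression.** Add an angle $\theta\in\mathbb R/2\pi\mathbb Z$, stored by the controller. Write $z=(x,\theta)$, let $\hat\mu$ be the product of $\mu$ and the uniform law of $\theta$, and let $\hat{\mathcal D}_r=\{z:x\in\mathcal D_r\}$. Define $Y_0=f$, $Y_{m+1}=f+\partial_\theta$, and
$$Y_i=f+B^{-1}\big(\cos\theta\;g_i-\sin\theta\;c_i\,\partial_\theta\big),\qquad 1\le i\le m.\tag{4}$$
Whenever $Y_i$ compresses the $x$ directions, it expands the $\theta$ direction at the same rate.

**Lemma 3 (Conservative extension).** *Every $Y_i$ satisfies $\operatorname{div}_{\hat\mu}Y_i=0$. For each $z\in\hat{\mathcal D}_4$ and each unit vector $\xi$, some word with $|I|\le2k$ has $|\xi\cdot Y_{[I]}(z)|\ge1/\mathrm{poly}$.*

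**Random schedule.** Take the probe of Lemma 1 for the letters $0,\dots,m+1$ with $N=2k$, and give it total duration $\tau$. Before its first piece and after every piece, insert pieces with letters $0,\dots,m+1$ and duration zero. This gives a schedule of $R\le\mathrm{poly}$ pieces.

Lengthen each piece by $\zeta$ times an independent random variable with density $2\sin^2(\pi s)$ on $[0,1]$. Let $\sigma\in\mathbb R^R$ be the resulting durations, and let $\Psi(z,\sigma)$ be the endpoint obtained by following the fields $Y_i$ on this schedule. Define the Markov kernel
$$P\varphi(z)=\mathbb E\,\varphi(\Psi(z,\sigma)),\qquad z\in\hat{\mathcal D}_2.$$

**Lemma 4 (Smoothing).** *There are $\tau,\zeta=1/\mathrm{poly}$ and $L=\mathrm{poly}$ such that, for every bounded Borel $\varphi$, the function $P\varphi$ is locally Lipschitz on $\hat{\mathcal D}_2$ and satisfies, almost everywhere there,*
$$|\nabla P\varphi|^2\le L^2\big(P(\varphi^2)-(P\varphi)^2\big).\tag{5}$$

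The conservation law now enters. Since $\hat\mu$ is invariant, the integral of the bracket in (5) is the variance lost in one step. The Poincaré inequality compares this loss with the variance that remains.

**Lemma 5 (Polynomial mixing).** *The kernel $P$ extends to a $\hat\mu$-invariant kernel on the whole extended space. There is $K=\mathrm{poly}$ such that the chain $(w_j)$ started at any point with $V\le B$ has the following properties:*

1. *The law of $w_K$ is within $\beta/4$ of $\hat\mu$ in total variation.*
2. *With probability at least $1-\beta/4$, all of $w_0,\dots,w_K$ lie in $\hat{\mathcal D}_0$.*

**Sampled-data implementation.** Fix a small step $h$ and set $\Delta t=h^2$. Let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^m$.

> **Algorithm 1.** `Step`$(i)$: imitate the flow of $Y_i$ for time $h$.
> 1. Run the probe of Lemma 2 and compute $\hat c_1,\dots,\hat c_m$.
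> 2. If $1\le i\le m$, set $v=B^{-1}\cos\theta$ and $\lambda'=(1-v)\lambda+v\mathbf 1_i$. Then update $\theta\leftarrow\theta-hB^{-1}\hat c_i\sin\theta$.
> 3. Otherwise set $\lambda'=\lambda$. If $i=m+1$, update $\theta\leftarrow\theta+h$.
> 4. For $j=1,\dots,m$, hold $u^j$ for $\lfloor\lambda'_j/h\rfloor$ sampling periods.

> **Algorithm 2.** `Reset`: set $\theta=0$ and perform the following round $K$ times.
> 1. Draw fresh durations $\sigma$.
> 2. For $r=1,\dots,R$, call `Step` on the letter of piece $r$ a total of $\lfloor\sigma_r/h\rfloor$ times.

**Lemma 6 (Implementation error).** *Let $h\le1/\mathrm{poly}$ and $\eta\le\Delta t^{k+2}$. Every round lasts at most one unit of time. A round started at $z\in\hat{\mathcal D}_2$ keeps $x$ in $\mathcal D_3$ and ends within $O(h)$ of $\Psi(z,\sigma)$, for all admissible disturbances and errors.*

These errors could grow exponentially along a fixed trajectory. However, Lemma 4 converts each of them into a small error in total variation, and such errors only add. This gives the main result.

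**Theorem 1 (Resets in one trial).** *For every $k$ there is $C=C(k)$ with the following property. Given $B$ and $\beta\in(0,1/2]$, the parameters of* `Reset` *can be chosen, independently of the system, so that it lasts a time $T\le(B\log(2/\beta))^C$, has sampling period at least $(\beta/B)^C$, and uses at most $(B/\beta)^C$ samples and operations.*

*Suppose that Side information 1 and Assumptions 1–3 hold, that $V(x(0))\le B$, and that $\eta\le(\beta/B)^C$. Then the trial can be coupled with a random variable $X$ of law $\mu$ so that, with probability at least $1-\beta$,*
$$|x(T)-X|\le\beta\qquad\text{and}\qquad\sup_{t\le T}V(x(t))\le(B\log(2/\beta))^C.$$

Operations are counted in real arithmetic. A random draw or an evaluation of $W$ or of an elementary function counts as one operation.

**Corollary 1 (Many episodes from one trial).** *Under the hypotheses of Theorem 1, call* `Reset` *$M$ times, with arbitrary control between calls. Let $x^j$ be the state after call $j$. There are $X^1,\dots,X^M$, each of law $\mu$ and independent of everything before its call, such that with probability at least $1-M\beta$ every call that starts in $\{V\le B\}$ has $|x^j-X^j|\le\beta$.*

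*If $V\le B$ on all of $\mathcal X$, then also:*

1. *Let $\mathcal T$ contain the closed $\beta$-neighborhood of a set of $\mu$-measure $p$. The trial misses $\mathcal T$ with probability at most $(1-p+\beta)^M$. The controller need not know $\mathcal T$.*
2. *For every $\ell$-Lipschitz $\varphi:\mathcal X\to[0,1]$ and $\varepsilon>0$, with probability at least $1-M\beta-2e^{-2M\varepsilon^2}$,*
$$\Big|\frac1M\sum_j\varphi(x^j)-\int\varphi\,d\mu\Big|\le\varepsilon+\ell\beta.$$

Consequently, an episodic algorithm that restarts from $\mu$ can be run in one trial with polynomial overhead. It must tolerate an error $\beta$ in its initial states and end its episodes in $\{V\le B\}$.

**Remark 1 (Persistent excitation).** Djeumou and Topcu note that the quality of their inclusion depends on excitation. Applied to products of bounded Lipschitz state features, part 2 shows that the empirical Gram matrix approaches the Gram matrix under $\mu$. In this setting the controller therefore produces excitation in the state.

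## 6. Exponential Lower Bounds

Let $\mathcal X$ be a torus of dimension $n\ge3$ whose first coordinate is $s\in\mathbb T$. Take $V=W=0$, equal weights, and no disturbance. The task is to leave the slab
$$\mathcal S=\{|s|<1/4\},$$
which fills half of the space. Uniform restarts accomplish this in two attempts on average. Corollary 1 does so in polynomial time when its hypotheses hold, $k$ is fixed, and $B$ is polynomial in $n$.

**Theorem 2 (Four exponential separations).** *All systems below satisfy Assumptions 1–3 with $B$ polynomial in $n$. In (a)–(c), $k=1$. In (b)–(d), Side information 1 holds.*

*(a) **Without the conservation law.** There is a family of systems, each of which can be steered between any two states in time at most $n$ when known. For every randomized controller, even one that observes $x(t)$ exactly and continuously, some member started at $0$ leaves $\mathcal S$ by time $T$ with probability at most $(8T+1)2^{1-n}$.*

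*(b) **Without randomization.** For every deterministic controller, even with exact and continuous observations, there is a system that starts at $0$ and remains in $\mathcal S$ until time $2^{n-3}$.*

*(c) **Without data.** There is one system such that, for every random open-loop input, some initial state leaves $\mathcal S$ by time $T$ with probability at most $6(12T+1)e^{-n/3}$.*

*(d) **Without bounded depth.** There is a family with $k=n$ and the following property. For every randomized controller and $\eta\in(0,1/4)$, there are a member and measurement errors of size at most $\eta$ for which the trial from $0$ leaves $\mathcal S$ by time $T$ with probability at most $T\eta^{-1}(2/\pi)^{n-1}$.*

Other linear laws cannot replace incompressibility when the actuation is weak.

**Proposition 1 (Linear side information).** *Let $\mathcal L$ be the set of smooth vector fields on $\mathbb T^n$ that solve a given homogeneous linear system of partial differential equations with real constant coefficients. Consider the systems with fields $f\pm\delta\partial_i$, $1\le i\le n$, where $f\in\mathcal L$ and $\delta>0$. Either every $f\in\mathcal L$ is divergence-free, and Theorem 1 applies to each of these systems with a suitable $B$, or one of them has a state from which a nonempty open set is unreachable.*

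## 7. Examples

**Swimming or flying in an unknown current.** Consider $\nu$ vehicles with positions $r=(r_1,\dots,r_\nu)\in\mathbb T^{2\nu}$ and headings $\alpha_j$:
$$\dot r_j=w_j(r)+(\cos\alpha_j,\sin\alpha_j),\qquad\dot\alpha_j=\Omega_j(r)+\gamma_j(r,\alpha_j)u_j.$$
The inputs are the signed unit vectors. The functions $w,\Omega,\gamma$ are unknown, with $\operatorname{div}w=0$ and $\gamma_j\ne0$. Side information 1 holds with $V=W=0$.

The fields $\partial_{\alpha_j}$, $[\partial_{\alpha_j},f]$, and $[\partial_{\alpha_j},[\partial_{\alpha_j},f]]$ form an orthonormal frame. Hence $k=3$, however the vehicles are coupled through $w$ and $\Omega$. One can take $B$ polynomial in $\nu$, the bounds on the unknown functions and their derivatives, and $\sup|1/\gamma_j|$.

**Mechanical systems with a known mass matrix.** Let
$$H=\tfrac12p^\top M(q)^{-1}p+U(q),\qquad\dot q=\partial_pH,\qquad\dot p=-\partial_qH+\Sigma(q)u,$$
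where $q$ lies on a torus, $U$ and $\Sigma$ are unknown, and the inputs are the signed unit vectors. For any $\Theta>0$, Side information 1 holds with
$$V=(H-\min U)/\Theta,\qquad W=p^\top M(q)^{-1}p/(2\Theta).$$
Only $M$ is needed to evaluate $W$. Djeumou and Topcu also supplied $M$ in their Swimmer and Cheetah experiments, and report that learning failed without it.

For an underactuated family that satisfies all the assumptions, take $M=\mathbb I$ with $\nu$ actuated rotors $q^a$ and $\nu$ passive rotors $q^b$. Let $\Sigma$ act on the actuated rotors through an invertible matrix, and let
$$U=U_1(q^a)+U_2(q^b)-\sum_j\cos2\pi(q^a_j-q^b_j),$$
with $U_1,U_2$ arbitrary smooth functions.

The inputs give $\partial_{p^a_j}$, and $[\partial_{p^a_j},f]=\partial_{q^a_j}$. Bracketing $f$ once and twice with $\partial_{q^a_j}$ gives constant multiples of $\cos2\pi(q^a_j-q^b_j)\,\partial_{p^b_j}$ and $\sin2\pi(q^a_j-q^b_j)\,\partial_{p^b_j}$, modulo actuated momenta. These yield $\partial_{p^b_j}$, and one more bracket yields $\partial_{q^b_j}$.

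Thus every coordinate field is a combination of brackets of length at most six, with coefficients of degree at most four in $p$. For $\Theta\ge\max\{1,\max U-\min U\}$, the Poincaré constant is at most $e\Theta$. Theorem 1 applies with $k=6$ and with $B$ polynomial in $\nu$, $\Theta$, the derivative bounds, and the norm of the inverse actuation matrix.

## 8. Conclusion

For smooth conservative systems of fixed bracket depth, restarts from the conserved density can be produced within one trial at polynomial cost, provided that the density has no bottleneck and the noise is small. Without the conservation law, the cost can be exponential even for fully actuated systems. Practical exponents, substantial dissipation, and contact dynamics remain open.

---

# Supplementary Material

We first fix two scales. Since $|\nabla V|\le\mathrm{poly}$ on $\mathcal D_4$, there is $\rho=1/\mathrm{poly}\le1/4$ such that $V$ varies by less than one on the ball of radius $\rho$ about any point of $\mathcal D_3$.

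Over $\mathcal D_4$, the fields $F_i$ and $Y_i$ and their derivatives up to order $2k+1$ are bounded by $\mathrm{poly}$. Hence there is $\tau_0=1/\mathrm{poly}\le1/2$ such that, over a time $2\tau_0$, two things hold. A trajectory from $\mathcal D_3$ moves $x$ by at most $\rho/2$, even with a disturbance of size one. The Lipschitz constants of the fields integrate to at most $1/2$. In particular, the differentials of the flow maps and their inverses have norm at most two. All probes and schedules are chosen to last at most $\tau_0$.

## Proof of Lemma 1

Let $D=\dim\mathbb A_N\le m^{N+1}$, and give $\mathbb A_N$ the inner product in which the words are orthonormal. The $\ell_1$ norm of the coefficients is submultiplicative. Fix an integer $r$, to be chosen, and put $J=N^2r$. Any product $S$ of at most $J$ factors $\exp(\mathsf e_i/J)$ has $\|S\|_1,\|S^{-1}\|_1\le e$.

A *block* is a possibly empty sequence of at most $N$ runs, each repeating one letter at most $N$ times. We claim that for every such $S$ and every unit vector $a\in\mathbb A_N$, the product $A$ of some block satisfies
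$$|\langle a,SA\rangle|\ge\gamma:=\frac{J^{-N}2^{-N(N+1)}}{e\sqrt D}.\tag{6}$$

Choose $I'$ with $|a_{I'}|\ge D^{-1/2}$. Since $a_{I'}=\langle a,S(S^{-1}\mathsf e_{I'})\rangle$ and $\|S^{-1}\mathsf e_{I'}\|_1\le e$, some word $I$ has $|\langle a,S\mathsf e_I\rangle|\ge1/(e\sqrt D)$. In $\mathbb A_N$,
$$\mathsf e_i/J=\sum_{l=1}^N\frac{(-1)^{l+1}}l\big(\exp(\mathsf e_i/J)-1\big)^l.$$
This is a combination of powers $0,\dots,N$ of $\exp(\mathsf e_i/J)$ whose coefficients have absolute sum at most $2^{N+1}$. Multiplying these identities writes $\mathsf e_I$ as a combination of block products with absolute coefficient sum at most $J^N2^{N(N+1)}$. This proves (6).

Now start with the empty sequence and the matrix $G=0$. While the least eigenvalue of $G$ is below $\gamma^2/2$, take a corresponding unit eigenvector $a$ and append a block given by (6). Then add $SS^\top$ to $G$, where $S$ is the product of the new sequence.

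Let $G'=G+\frac{\gamma^2}2\mathbb I$ before an update. By Cauchy–Schwarz,
$$S^\top G'^{-1}S\ge\frac{\langle a,S\rangle^2}{a^\top G'a}\ge1,$$
so the update at least doubles $\det G'$. If $r$ updates occur, then
$$2^r\le(1+2e^2r/\gamma^2)^D.$$
The logarithm of the right side is at most $C(N)D\log(2rD)$. The inequality therefore fails for $r=C'(N)D^2$ with $C'(N)$ a sufficiently large integer.

Thus the loop stops with $G\succeq\frac{\gamma^2}2\mathbb I$ and at most $J$ letters. Pad the sequence to length $J$. Summing over the updates,
$$\mathsf e_I=\sum\langle S,G^{-1}\mathsf e_I\rangle S.$$
Each $S$ is one of the $S^j$, so this gives weights of magnitude at most $2er/\gamma^2$. There are at most $(m(N+1))^N$ blocks, so exhaustive search has the stated cost. ∎

## Proof of Lemma 2

Work in flat coordinates on the ball of radius $\rho$ about $x$, and put $y=(\mathrm{id},W)$. Let $\tau'=J\Delta t$. By Grönwall's inequality and the error bounds, the measurements satisfy $y(\tilde x^j)=y(\Phi_jx)+O(\eta)$. By (1) and Lemma 1, for $1\le|I|\le k+1$,
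$$\tau'^{-|I|}\sum_j\omega_{I,j}\,y(\tilde x^j)=F_Iy(x)+O(\tau'+\eta\tau'^{-k-1})=F_Iy(x)+O(\Delta t).$$
The choice of coordinate origin is irrelevant, because $\sum_j\omega_{I,j}=0$ for nonempty $I$.

For $|I|\le k$, the vectors $F_{[I]}=F_{[I]}\mathrm{id}$ and $(DF_i)F_{[I]}=F_{[I]}F_i\,\mathrm{id}$ are signed sums of at most $2^k$ of the estimated quantities. Inserting $\Gamma\Gamma^{-1}$ in the trace of $DF_i$ gives
$$\operatorname{div}F_i=\sum_{1\le|I|\le k}F_{[I]}^\top\,\Gamma^{-1}(DF_i)F_{[I]}.$$
We know $\Gamma$ up to $O(\Delta t)$, and $\|\Gamma^{-1}\|\le\mathrm{poly}$. For $\Delta t\le1/\mathrm{poly}$, we therefore know $\Gamma^{-1}$, and hence $\operatorname{div}F_i$, up to $O(\Delta t)$. If the estimated $\Gamma$ is singular, which cannot happen under the hypotheses, the algorithm returns zero.

Finally, $g_iV=g_iW$ gives
$$c_i=\operatorname{div}g_i-g_iW=(\operatorname{div}F_i-F_iW)-\sum_j\lambda_j(\operatorname{div}F_j-F_jW).$$
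Every term on the right has been estimated up to $O(\Delta t)$. ∎

## Proof of Lemma 3

Put $G_i=B(Y_i-Y_0)=\cos\theta\,g_i-\sin\theta\,c_i\partial_\theta$. Then
$$\operatorname{div}_{\hat\mu}G_i=c_i\cos\theta-c_i\cos\theta=0.$$
The fields $f$ and $\partial_\theta$ also have zero $\hat\mu$-divergence. This proves the first claim.

Next, $\partial_\theta=Y_{m+1}-Y_0$ and $[\partial_\theta,G_i]=-\sin\theta\,g_i-\cos\theta\,c_i\partial_\theta$. Therefore
$$F_i=Y_0+\cos\theta\;G_i-\sin\theta\,[\partial_\theta,G_i].$$
Substitute this into $F_{[I]}$ for $|I|\le k$. Expand by the Jacobi identity and the rule
$$[aA,a'A']=aa'[A,A']+a(Aa')A'-a'(A'a)A.$$
The result expresses $F_{[I]}$ as a combination of at most $\mathrm{poly}$ brackets $Y_{[I']}$ with $|I'|\le2k$. Up to constants of polynomial size, the coefficients are products of Lie derivatives of $\cos\theta$ and $\sin\theta$ along the $Y_i$, of total order at most $2k$. They are bounded by $\mathrm{poly}$ on $\hat{\mathcal D}_4$.

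Let $\xi=(\xi_x,\xi_\theta)$ be a unit vector. If $|\xi_\theta|\ge1/2$, then $Y_0$ or $Y_{m+1}$ has the required property. Otherwise $|\xi_x|\ge1/2$, and Assumption 2 gives a word with $|\xi_x\cdot F_{[I]}|\ge1/\mathrm{poly}$. One of the brackets in its expansion then has the required property. ∎

## Proof of Lemma 4

*Derivative bounds.* Regard the schedule as one differential equation on $[0,R]$, whose right side on $[r-1,r]$ is $\sigma_r$ times the field of piece $r$. Its Lipschitz constant integrates to at most $1/2$. The first and second variational equations and Grönwall's inequality then bound all first and second derivatives of $\Psi$ in $(z,\sigma)$ by $\mathrm{poly}$.

*Nondegeneracy.* Let $\sigma^0$ be the durations before the random lengthening, and let $\Phi_j$ be the flow maps of the underlying probe. At $\sigma^0$, the derivative of $\Psi$ with respect to the duration of the piece with letter $i$ inserted after $j$ probe pieces is $D\Phi_J(z)v_{j,i}$, where
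$$v_{j,i}=D\Phi_j(z)^{-1}Y_i(\Phi_jz).$$
By (2) and Lemma 1, for $|I|\le2k-1$,
$$\tau^{-|I|}\sum_j\omega_{I,j}v_{j,i}=Y_{[Ii]}(z)+O(\tau).$$

Choose $\tau=1/\mathrm{poly}\le\tau_0/2$ so that this error is at most half the bound of Lemma 3. Every unit vector $\xi$ then has $|\xi\cdot v_{j,i}|\ge1/\mathrm{poly}$ for some $j,i$. Since $\|D\Phi_J^{-1}\|\le2$, the matrix $A=D_\sigma\Psi$ satisfies $AA^\top\succeq\mathbb I/\mathrm{poly}$ at $\sigma^0$. By the second derivative bounds, this persists on $\sigma^0+[0,\zeta]^R$ for some $\zeta=1/\mathrm{poly}\le\tau_0/(2R)$.

*Integration by parts.* For a coordinate $z_\alpha$, define
$$a_\alpha=A^\top(AA^\top)^{-1}\partial_{z_\alpha}\Psi.$$
This vector and its first derivatives in $\sigma$ are bounded by $\mathrm{poly}$. For smooth $\varphi$,
$$\partial_{z_\alpha}(\varphi\circ\Psi)=a_\alpha\cdot\nabla_\sigma(\varphi\circ\Psi).$$
The density $p$ of $\sigma$ vanishes on the boundary of its cube. Integration by parts therefore gives
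$$\partial_{z_\alpha}P\varphi(z)=\mathbb E[\varphi(\Psi)\,s_\alpha],\qquad s_\alpha=-\operatorname{div}_\sigma a_\alpha-a_\alpha\cdot\nabla\log p.\tag{7}$$
Taking $\varphi=1$ shows that $\mathbb Es_\alpha=0$. Also $\mathbb E|\nabla\log p|^2=4\pi^2R/\zeta^2$, so $\mathbb Es_\alpha^2\le\mathrm{poly}$.

Integrated along a coordinate segment, (7) is an identity between finite signed measures tested against $\varphi$. It thus extends to bounded Borel $\varphi$. For such $\varphi$, it follows that $P\varphi$ is locally Lipschitz and that (7) holds almost everywhere. Subtract $P\varphi(z)$ from $\varphi(\Psi)$ in (7), apply Cauchy–Schwarz, and sum over $\alpha$ to obtain (5). ∎

From now on we take $L\ge2/\rho$. For $0\le\varphi\le1$, inequality (5) makes $P\varphi$ an $L$-Lipschitz function on the ball of radius $1/L$ about any point of $\hat{\mathcal D}_0$. Hence
$$\|P(z,\cdot)-P(z',\cdot)\|_{\mathrm{TV}}\le L|z-z'|\qquad\text{if }z\in\hat{\mathcal D}_0,\ |z-z'|\le1/L.\tag{8}$$

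## Proof of Lemma 5

*Extension.* For each $\sigma$, the map $\Psi(\cdot,\sigma)$ is injective and preserves $\hat\mu$ on $\hat{\mathcal D}_2$, by Lemma 3. Therefore $\hat\mu-(\hat\mu|_{\hat{\mathcal D}_2})P$ is a nonnegative measure of mass $1-\hat\mu(\hat{\mathcal D}_2)$. For $z\notin\hat{\mathcal D}_2$, let $P(z,\cdot)$ be its normalization, or $\hat\mu$ if the mass is zero. Then $\hat\mu P=\hat\mu$.

*Decay of variance.* Let $p_*=\mu(V\ge Q^2)$ and $\chi=\min\{1,(Q^2+1-V)_+\}$. The cutoff $\chi$ equals one on $\hat{\mathcal D}_0$, has compact support in $\hat{\mathcal D}_2$, and satisfies $|\nabla\chi|\le\mathrm{poly}$. The product $\hat\mu$ has Poincaré constant at most $B$. For $0\le\varphi\le1$,
$$\operatorname{Var}(P\varphi)\le2\operatorname{Var}(\chi P\varphi)+2p_*\le4B\int_{\hat{\mathcal D}_2}|\nabla P\varphi|^2d\hat\mu+O(p_*).$$
By invariance,
$$\int\big(P(\varphi^2)-(P\varphi)^2\big)d\hat\mu=\operatorname{Var}\varphi-\operatorname{Var}(P\varphi),$$
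and the integrand is nonnegative. Thus (5) yields, for some $\Lambda=\mathrm{poly}$,
$$\operatorname{Var}(P\varphi)\le\Lambda\big(\operatorname{Var}\varphi-\operatorname{Var}(P\varphi)+p_*\big).$$
Rearranging and iterating, with $K=\lceil(1+\Lambda)Q^2\rceil$, gives
$$\operatorname{Var}(P^K\varphi)\le\Big(\frac\Lambda{1+\Lambda}\Big)^K+\Lambda p_*\le e^{-Q^2}+\Lambda p_*.\tag{9}$$

*Size of the right side.* Let the chain start at $z_0=(x_0,\theta_0)$ with $V(x_0)\le B$. Since $V\ge|x|/B-1$,
$$Z\le\int e^{-V/2}dx\le e^{1/2}(4B\sqrt n)^n.$$
We also have $\mu(x_0)\ge e^{-B}/Z$ and $p_*\le Z^{-1}e^{-Q^2/2}\int e^{-V/2}dx$. As $n\le B\le Q$, these bounds give
$$e^{-Q^2}+\Lambda p_*\le\mu(x_0)\exp(-Q^2/2+CQ\log Q).$$

Put $\varepsilon=\beta/(8K)$, and let $\mathcal B$ be the ball of radius $\varepsilon/L$ about $z_0$. The energy varies by less than one on $\mathcal B$. Using $(n+1)\log(1/\beta)\le2Q$, we get
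$$\varepsilon^2\hat\mu(\mathcal B)\ge\mu(x_0)\,\varepsilon^2(\varepsilon/\mathrm{poly})^{n+1}\ge\mu(x_0)\exp(-CQ\log Q).$$
Both constants $C$ depend only on $k$. For $B$ large in terms of $k$, it follows that
$$e^{-Q^2}+\Lambda p_*<\varepsilon^2\hat\mu(\mathcal B).\tag{10}$$

*Pointwise bounds.* By (8), for every $j\ge1$ the function $P^j\varphi$ differs from $P^j\varphi(z_0)$ by at most $\varepsilon$ on $\mathcal B$. If $|P^K\varphi(z_0)-\int\varphi\,d\hat\mu|\ge2\varepsilon$, then $\operatorname{Var}(P^K\varphi)\ge\varepsilon^2\hat\mu(\mathcal B)$. This contradicts (9) and (10), and proves part 1.

For part 2, let $\varphi$ be the indicator of $\{V\ge Q^2\}$. The function $P^j\varphi$ is nonnegative and has mean $p_*$. If $P^j\varphi(z_0)\ge2\varepsilon$, then $p_*\ge\varepsilon\hat\mu(\mathcal B)$, again contradicting (10). A union bound over $1\le j\le K$ gives probability at most $2K\varepsilon=\beta/4$. ∎

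## Proof of Lemma 6

Since $|v|\le1/B\le\lambda_i$, the weights $\lambda'_j$ are nonnegative and sum to one. Moreover, $\sum_j\lambda'_jF_j$ is the $x$ component of $Y_i$ at the value of $\theta$ before its update.

A call of `Step` lasts at most $h+Jh^2\le2h$, where $J$ is the length of the probe in Lemma 2. A round makes at most $\tau_0/h$ calls, so it lasts at most $2\tau_0\le1$. Hence $x$ stays within $\rho/2$ of its initial value and remains in $\mathcal D_3$.

Consider one call, started at an extended state $z'$. The probe, the rounding of holding times, the disturbance, and the variation of the fields each contribute $O(h^2)$ to the displacement. By Lemma 2, so does the use of $\hat c_i$ in place of $c_i$. The call therefore ends at $z'+hY_i(z')+O(h^2)$, which is within $O(h^2)$ of the exact flow of $Y_i$ for time $h$.

Over a round, these errors are amplified by a factor of at most two and sum to $O(h)$. Rounding the $R$ durations to multiples of $h$ changes the exact endpoint by a further $O(h)$. ∎

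## Proof of Theorem 1

Choose $h=\beta/\mathrm{poly}$ so that Lemma 6 applies and its error is at most $\varepsilon_1=\beta/(4KL)$. Since $Q\le2B/\beta$, both $\Delta t=h^2$ and the tolerance $\Delta t^{k+2}$ are at least $(\beta/B)^C$. The duration is at most $K$. The bounds on samples and operations follow.

Let $z_j$ be the actual extended state after $j$ rounds, and let $\sigma^j$ be the durations drawn next. Put $z'_0=z_0$ and $z'_{j+1}=\Psi(z_j,\sigma^j)$, for as long as $z'_0,\dots,z'_j\in\hat{\mathcal D}_0$. By induction and Lemma 6, during this time $|z_j-z'_j|\le\varepsilon_1$ and $z_j\in\hat{\mathcal D}_2$.

Conditionally on the past, $z'_{j+1}$ has law $P(z_j,\cdot)$, because $\sigma^j$ is a fresh draw. By (8), this law is within $L\varepsilon_1$ of $P(z'_j,\cdot)$ in total variation.

We construct a chain $(w_j)$ with kernel $P$ and $w_0=z_0$. While $w_j=z'_j\in\hat{\mathcal D}_0$ has held at every step, couple $w_{j+1}$ and $z'_{j+1}$ maximally given the past. Afterwards let $w$ evolve independently. Finally, couple $w_K$ maximally with a variable $(X,\vartheta)$ of law $\hat\mu$.

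Each of the following events has probability at most $\beta/4$:

- One of the $K$ stepwise couplings fails, since $KL\varepsilon_1=\beta/4$.
- The chain $w$ leaves $\hat{\mathcal D}_0$ by step $K$, by Lemma 5.
- $w_K\ne(X,\vartheta)$, again by Lemma 5.

Outside these events, $|x(T)-X|\le\varepsilon_1\le\beta$. By Lemma 6, also $V<Q^2+3$ throughout the trial. ∎

## Proof of Corollary 1

Apply the coupling of Theorem 1 conditionally on the history before each call. If a call starts outside $\{V\le B\}$, draw $X^j$ independently from $\mu$. In both cases the conditional law of $X^j$ is $\mu$, which gives independence. A union bound proves the first claim.

In part 1, each call ends in $\mathcal T$ with conditional probability at least $p-\beta$. Part 2 follows from the first claim and Hoeffding's inequality for the variables $\varphi(X^j)$. ∎

## Proof of Theorem 2

In (a)–(c) the state space is $\mathbb T^n$. For a system with the $2n$ fields $f\pm\delta\partial_i$, the drift is $f$, and the words of length one already give $\Gamma\succeq2\delta^2\mathbb I$.

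**(a)** Write $x=(s,y)$. Let $\psi(y)\in[0,1]$ be a product of copies of a fixed one-dimensional bump, with $\psi(0)=1$ and support in $\|y\|_\infty\le1/8$. For $y^*\in\mathbb T^{n-1}$, take the fields $f\pm\partial_i$ with
$$f=-2\sin(2\pi s)\big(1-\psi(y-y^*)\big)\partial_s.$$
Their partial derivatives up to order four are bounded by an absolute constant.

To steer a known member, first move $y$ to $y^*$. Then move $s$, using that $f$ vanishes there. Finally move $y$ to its destination. Choose the intermediate value of $s$ by integrating the last leg backwards. The total time is at most $(n-1)/2+1/2+(n-1)/2\le n$.

For the lower bound, fix the controller's random seed and run it on the reference system with $\psi=0$. This run never leaves $\mathcal S$, because $|s|$ strictly decreases whenever $1/12<|s|\le1/4$. Record $y$ at multiples of $1/8$ in $[0,T]$. There are at most $8T+1$ recorded points, and the path stays within $1/8$ of them.

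If $y^*$ has sup-distance greater than $1/4$ from every recorded point, the reference path avoids the bump, so the actual run coincides with it. For uniform $y^*$, this fails with probability at most $(8T+1)2^{1-n}$. Averaging over the seed gives a value of $y^*$ with the claimed bound.

**(b)** Write $x=(s,\phi,y)$ with $y\in\mathbb T^{n-2}$. We use the fields $f\pm\delta\partial_i$ with $\delta=1/250$, and construct $f$ so that the state follows a long line winding around the torus.

Choose $\omega\in[0,1)^{n-2}$ such that $j\omega$ has sup-distance at least $1/4$ from zero for all $1\le j<2^{n-2}$. Such a vector exists, since a uniform $\omega$ violates each condition with probability $2^{2-n}$. Call the successive turns of $\phi$ *laps*. In lap $j$, with $\phi\in[0,1]$, define the deviation
$$v=\big(s,\;y-(j+\phi)\omega\big).$$

Let $\psi(v)$ be a product cutoff that equals one on $\|v\|_\infty\le1/32$ and is supported in $\|v\|_\infty\le1/16$. For each of the $n-1\ge2$ coordinates $\alpha$ of $v$, pick $\alpha'\ne\alpha$ and put
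$$A^\alpha=\partial_{\alpha'}(v_{\alpha'}\psi)\,\partial_\alpha-\partial_\alpha(v_{\alpha'}\psi)\,\partial_{\alpha'}.$$
This field is divergence-free and equals $\partial_\alpha$ on $\|v\|_\infty<1/32$. Let $\chi(\phi)\ge0$ be a fixed bump in $(0,1)$ with integral one.

Start with the constant drift $(0,1,\omega)$. For $j=0,\dots,2^{n-2}-1$, run the controller to the start of lap $j$ and read the deviation $v^j$. Then add to the drift the correction
$$-\chi(\phi)\sum_\alpha v^j_\alpha A^\alpha(v),$$
written in the coordinates of lap $j$. It has no $\phi$ component and is divergence-free. The corrections have disjoint supports by the choice of $\omega$.

We claim that $\|v^j\|_\infty\le4\delta$ and that $\|v\|_\infty\le6\delta<1/32$ throughout lap $j$. Initially $v^0=0$. While $\|v\|_\infty<1/32$,
$$\frac{dv}{d\phi}=\frac{-\chi(\phi)v^j+r}{\dot\phi},\qquad\|r\|_\infty\le\delta,\qquad|\dot\phi-1|\le\delta.$$
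Hence $v(\phi)$ is within $2\delta$ of $(1-a(\phi))v^j$, where $a$ increases from zero to a value in $[1/2,3/2]$. This gives $\|v\|_\infty\le6\delta$ and $\|v^{j+1}\|_\infty\le\frac12\|v^j\|_\infty+2\delta\le4\delta$, proving the claim.

The claim also shows that the earlier laps avoid the support of each new correction. Adding it therefore does not change the past, and the construction is consistent. The final drift is smooth, autonomous, and divergence-free. Its partial derivatives up to order four are at most a constant times $n^5$, uniformly over controllers. Each of the $2^{n-2}$ laps lasts at least $1/2$, and $|s|\le6\delta$ throughout.

**(c)** Let $y$ be the second coordinate, and define
$$G_1=\cos(2\pi y)\,\partial_s+n\sin(2\pi s)\sin(2\pi y)\,\partial_y,$$
$$G_2=-\sin(2\pi y)\,\partial_s+n\sin(2\pi s)\cos(2\pi y)\,\partial_y.$$
Take the fields $\pm G_1,\pm G_2,\pm\partial_2,\dots,\pm\partial_n$. The drift is zero, so Side information 1 holds. Since $\cos(2\pi y)G_1-\sin(2\pi y)G_2=\partial_s$, we have $\Gamma\succeq\mathbb I$.

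Direct differentiation shows that all these fields preserve the density $\mu'\propto e^{n\cos2\pi s}$. If $x(0)$ has law $\mu'$ and the input is independent of it, then $x(t)$ has law $\mu'$ for every $t$. Comparing with the region $|s|\le1/12$ gives
$$\mu'(|s|\ge1/6)\le\frac{e^{n/2}}{\frac16e^{n\sqrt3/2}}\le6e^{-n/3}.$$
Because $|\dot s|\le1$, leaving $\mathcal S$ by time $T$ requires $|s|\ge1/6$ at some multiple of $1/12$ in $[0,T]$. A union bound proves the estimate on average over $x(0)$, and hence for some $x(0)$.

**(d)** Let $x=(s,y)$ with $y\in(\mathbb R/2\pi\mathbb Z)^{n-1}$. Take the fields $f\pm\partial_{y_i}$, where
$$f=\Pi(y-y^*)\,\partial_s,\qquad\Pi(y)=\prod_i\cos y_i.$$
The drift is divergence-free, and its partial derivatives of every order are bounded by one.

For a nonempty set $A$ of indices, let $\partial_A=\prod_{i\in A}\partial_{y_i}$. The field $2(\partial_A\Pi)\partial_s$ is a bracket of length $|A|+1\le n$. Indeed, $[f+\partial_{y_i},f-\partial_{y_i}]=2(\partial_{y_i}\Pi)\partial_s$, and each further bracket with $f+\partial_{y_j}$ differentiates in $y_j$. Including the empty set,
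$$\sum_A(\partial_A\Pi)^2=\prod_i(\cos^2y_i+\sin^2y_i)=1.$$
Together with the words of length one, this gives $\Gamma\succeq\mathbb I$ for $k=n$.

Let the sensor report $(0,y)$ whenever $|s|\le\eta$. Let $y(t)$ be the path that the controller generates if it always receives the report $s=0$. This path is independent of $y^*$. For uniform $y^*$,
$$\mathbb E\int_0^T|\Pi(y(t)-y^*)|\,dt=T(2/\pi)^{n-1}.$$
If the integral is less than $\eta$, the actual run follows this path and keeps $|s|<\eta$. Markov's inequality and averaging over $y^*$ finish the proof. ∎

## Proof of Proposition 1

If $f$ is divergence-free, the hypotheses of Theorem 1 hold with $k=1$, $V=W=0$, and $B$ large enough.

Otherwise, some $f\in\mathcal L$ has a Fourier coefficient with $\xi\cdot\hat f(\xi)\ne0$. The equations defining $\mathcal L$ act separately on each frequency. Thus $\operatorname{Re}(\hat f(\xi)e^{2\pi i\xi\cdot x})$ also belongs to $\mathcal L$. With this drift, the variable $s=\xi\cdot x\in\mathbb T$ obeys
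$$\dot s=-a\sin2\pi(s-s_0)+r,\qquad|r|\le\delta\|\xi\|_\infty,$$
for some $a>0$ and $s_0$. If $\delta\|\xi\|_\infty<a$, a trajectory starting at $s=s_0$ can never enter the open set $\{|s-s_0|>1/4\}$. ∎
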